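# Harmonic Local Polynomial Regression for the Shapes of Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Risk bounds for smoothing symmetric positive definite (SPD) matrices usually require moment conditions and deteriorate as the noise grows. We obtain bounds of a different kind for the shape of the matrix, that is, the matrix up to a positive scalar. A bounded harmonic analogue of the matrix logarithm defines a conditional shape for every response distribution. We consider $n$ independent $m\times m$ responses on a regular grid in $p$ dimensions and a conditional shape of Hölder smoothness $\beta>0$. The loss is the pointwise relative operator norm error, truncated at one.

For arbitrary noise with angular spread at least $\kappa$, we attain the rate $(\log m/n)^{\beta/(2\beta+p)}$ once $n$ exceeds a multiple of a power of $\log m$. This rate is minimax for $\kappa\le1/4$. The noise enters the bound only through the spread, which is positive for every distribution and is unchanged by further isotropic noise of any size.

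For isotropic noise, the minimax risk has order $(\sigma^2/n)^{\beta/(2\beta+p)}$, where $\sigma\in[n^{-\beta/p},1]$ is the noise level truncated at one. Here the constants do not depend on $m$, and no relation between $m$ and $n$ is needed. The case $\sigma=1$ includes every isotropic distribution.

## 1. Introduction

Diffusion tensors, deformation tensors and functional connectivity matrices are SPD matrices that vary with a covariate such as position or age. Many of the quantities derived from them depend only on shape. Examples are fractional anisotropy, principal directions, correlations and partial correlations. The noise can be large and can change abruptly between observations. In connectivity studies, the dimension can also exceed the sample size.

Yuan et al. (2012) introduced intrinsic local polynomial regression for such data and asked how the metric affects inference. Their theory for the trace metric has fixed $m$, imposes moment and continuity conditions on the noise, and concerns some stationary point of a nonconvex criterion. In their simulation with high noise, the trace metric did slightly better than the Log-Euclidean metric even under log normal noise. This raises the question of how much noise an affine-invariant smoother can tolerate.

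Later methods include extrinsic local regression (Lin et al., 2017), local Fréchet regression (Petersen and Müller, 2019), intrinsic wavelets (Chau and von Sachs, 2021) and local geodesic regression (Schötz, 2022). Schötz (2026) and Im and Kurisu (2026) gave finite sample bounds for local constant estimators without entropy conditions. Their bounds cover smoothness up to order two and grow with a moment of the noise. Pennec (2019) showed that negative curvature reduces the variance of a sample mean, and Chen (2024) studied estimation in radial models on symmetric spaces.

The closest results without moment conditions concern a single scatter matrix. The estimator of Tyler (1987) is distribution-free for elliptical vectors, with operator norm error of order $(m/n)^{1/2}$ (Lau and Ramachandran, 2025, improving Franks and Moitra, 2020). Ciobotaru and Mazza (2018) treated subspace-valued data in fixed dimension. Franks et al. (2026) gave operator norm bounds for Gaussian matrices with a common Kronecker covariance, and He and Cheng (2026) obtained such bounds without logarithmic factors.

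This paper makes three contributions.

- For general noise with angular spread bounded below, we construct a local polynomial estimator of any order and bound its operator norm risk when $n$ exceeds a multiple of a power of $\log m$. The noise needs no moments, symmetry or continuity in the covariate. We give a matching lower bound.
- For isotropic noise, an ordinary linear smoother in harmonic coordinates is minimax up to constants that are free of the dimension. Its risk remains bounded as the noise level tends to infinity.
- We show that a bounded number of matrices with isotropic noise and nearby shapes determines those shapes to any fixed accuracy in operator norm, in every dimension.

Section 2 defines the conditional shape. Section 3 constructs the estimators, Section 4 states their risk properties, and Section 5 discusses limitations. The assumptions are listed in Appendix A and all proofs are in Appendix B.

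## 2. Harmonic Conditional Shape of SPD Matrices

Let $m\ge2$, let $\mathrm{Sym}_0(m)$ be the space of symmetric matrices with trace zero, and put $\ell=\log(2m)$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\operatorname{cond}$ for the condition number. Shapes are compared in Hilbert's projective metric
$$d(A,B)=\log\operatorname{cond}(B^{-1/2}AB^{-1/2}).$$
Thus $d(A,B)\le\epsilon$ means that $B\preceq cA\preceq e^\epsilon B$ for some $c>0$. For matrices of determinant one, the trace metric distance is at most $\sqrt m\,d/2$.

The conditional expectations of Yuan et al. (2012) involve the matrix logarithm, which is unbounded. We therefore begin with the following question.

**(Q1)** Which centre of a random shape exists for every distribution and is unaffected by isotropic noise?

A random SPD matrix $E$ is *isotropic* if $OEO^T$ has the law of $E$ for every orthogonal $O$. Its eigenvalues may have any joint distribution. An example is $Z\Omega Z^T$, where $Z$ is a standard Gaussian matrix with at least $m$ columns and $\Omega$ is any positive definite temporal covariance matrix.

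A *flag* $F$ is a chain of subspaces $V_1\subset\dots\subset V_{m-1}$ of $\mathbb R^m$ with $\dim V_k=k$. Let $P_k=P_k(F)$ be the orthogonal projection onto $V_k$, and define
$$T(F)=v\sum_{k=1}^{m-1}\Big(P_k-\frac kmI\Big),\qquad v=\frac{6(m+2)}{m(m+1)}.$$
We have $v(m-1)\le6\le vm$. The eigenvalues of $T(F)$ are $v\{(m+1)/2-j\}$, $1\le j\le m$, so $\|T(F)\|\le3$.

Invertible matrices act on flags. The *random flag of* an SPD matrix $A=GG^T$ is $GF^0$, where $F^0$ is an independent uniformly distributed flag. Equivalently, it is spanned successively by independent $N(0,A)$ vectors. The *harmonic transform* of $A$ is
$$\Psi(A)=\mathbb E\,T(GF^0)\in\mathrm{Sym}_0(m).$$
It depends only on the shape of $A$ and commutes with orthogonal conjugation.

The *harmonic shape* of a random SPD matrix $S$ is the matrix $D$ with $\det D=1$ such that
$$\mathbb E\,\Psi(D^{-1/2}SD^{-1/2})=0.\tag{1}$$
We call $D^{-1/2}SD^{-1/2}$ the residual. Applying (1) to the law of the response at $x$ defines the conditional shape $D(x)$.

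The ingredients of this definition are classical. The map $\Psi$ is a Poisson transform in the sense of Furstenberg (1963), whose theory contains the mean value identity (3) below. Its term $k=1$ comes from the spatial sign covariance matrix (Visuri et al., 2000). Equation (1) defines a barycentre of a boundary measure, as in Douady and Earle (1986), Connell and Farb (2003) and Ciobotaru and Mazza (2018).

**(Q2)** Which feature of the noise takes the place of its variance?

Let $F$ be the random flag of the residual. The *angular spread* of $S$ is
$$\kappa(S)=m\inf_{u,u'}\ v\sum_{k=1}^{m-1}\mathbb E\{u^TP_k(F)u'\}^2,\tag{2}$$
where the infimum is over orthonormal pairs $u,u'$.

**Theorem 1.** Let $S$ be any random SPD matrix and $G$ any invertible matrix.

(i) Equation (1) has a unique solution $D$, and the harmonic shape of $GSG^T$ is proportional to $GDG^T$. If $E$ is isotropic, or has the same law as $E^{-1}$, then the harmonic shape of $GEG^T$ is proportional to $GG^T$.

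(ii) If $E$ is isotropic, then
$$\mathbb E\,\Psi(GEG^T)=\Psi(GG^T).\tag{3}$$
If $E$ is isotropic conditionally on $S$, then $S^{1/2}ES^{1/2}$ has the same harmonic shape and angular spread as $S$.

(iii) Let $E$ be the residual of $S$. Then
$$\tfrac12\,\mathbb E\{\operatorname{cond}(E)^{-2}\}\le\kappa(S)\le1,$$
and $\kappa(S)=1$ if $E$ is isotropic. If $E=\exp(\varepsilon)$, where $\varepsilon$ is a centred Gaussian symmetric matrix whose covariance operator has condition number $K$, then $\kappa(S)\ge K^{-m(m+1)/4}$ at every scale of $\varepsilon$.

For the two kinds of noise in (i), the harmonic shape equals the shape of the trace metric mean whenever that mean exists. For other noise the two can differ. The last case in (iii) is the Riemannian log normal model of Yuan et al. (2012).

## 3. Harmonic Local Polynomial Regression

We observe independent $S_1,\dots,S_n$ on a regular grid $x_1,\dots,x_n$ in $[0,1]^p$, and $S_i$ has harmonic shape $D(x_i)$.

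**(Q3)** How can $D(x_0)$ be estimated to high order when the noise law changes arbitrarily with $i$?

We split the grid by the parity of the first index. The first half gives a pilot estimate $B$, normalized to have determinant one, and the second half is used for smoothing. Tuning constants are fixed in Appendix B. An estimate that is undefined is set to $I$.

### 3.1. Pilot estimators

Draw the random flags $F_1,\dots,F_N$ of $N$ observations near $x_0$. The *basic pilot* is any measurably chosen solution $B$ of
$$\Big\|N^{-1}\sum_{i=1}^NT(B^{-1/2}F_i)\Big\|<\eta.\tag{4}$$
This is an approximate stationarity condition for a geodesically convex function; see Appendix B.2.

Under isotropic noise we use a *refined pilot*. Divide the observations into groups of a fixed size $N_1+N_2$. In each group, solve (4) with $N_1$ flags to obtain $B_1$. Let $\bar P$ be the average of $P_{\lfloor m/2\rfloor}(B_1^{-1/2}F_i)$ over the other $N_2$ flags. The candidate of the group is
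$$B_2=B_1^{1/2}\bar P(I-\bar P)^{-1}B_1^{1/2}\tag{5}$$
if $m$ is at least a constant $m_0$, and $B_1$ otherwise. For a target accuracy $\rho$, select a candidate that is within $2\rho/3$ of more than half of the candidates. This is a median rule of the kind used by Hsu and Sabato (2016).

### 3.2. General noise

Take a cube of side $h$ in $[0,1]^p$ that contains $x_0$. Divide it into $\lceil\beta\rceil^p$ congruent subcubes, with centres $x^{(j)}$. A $\mathrm{Sym}_0(m)$-valued polynomial $\hat Y$ of degree less than $\lceil\beta\rceil$ in each variable is determined by its values at these centres.

Around each centre take a smaller cube of side $\alpha h$, called a cell. Let $N_c$ be the least number of second-half observations in a cell. In cell $j$, choose disjoint batches $\mathcal I_{js}$ of sizes $\lfloor N_c/(2s^2)\rfloor$, $1\le s\le J$.

Start with $\hat Y=0$. For $s=J,J-1,\dots,1$, update all centres simultaneously by
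$$\hat Y(x^{(j)})\leftarrow\hat Y(x^{(j)})+\frac1{4|\mathcal I_{js}|}\sum_{i\in\mathcal I_{js}}\Psi\big(e^{-\hat Y(x_i)/2}B^{-1/2}S_iB^{-1/2}e^{-\hat Y(x_i)/2}\big),\tag{6}$$
where $B$ is the basic pilot. The estimator is
$$\hat D_G(x_0)=B^{1/2}\exp\{\hat Y(x_0)\}B^{1/2}.$$
Using a fresh batch in each pass is a standard way to keep the update independent of the current iterate. The positive weights in (6) make its mean a contraction in operator norm.

### 3.3. Isotropic noise

By (3), the transformed responses have exactly the transformed regression function as their mean. One linear smoothing step therefore suffices.

Let $w_i$ be weights on the second-half points within distance $h$ of $x_0$ such that $|w_i|\le C/(nh^p)$ and $\sum_iw_iq(x_i)=q(x_0)$ for every polynomial $q$ of degree less than $\beta$. Products of univariate local polynomial weights have these properties when $Cn^{-1/p}\le h\le1$, also at the boundary (Tsybakov, 2009, Section 1.6).

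Put $\psi(Y)=\Psi(e^Y)$ for $Y\in\mathrm{Sym}_0(m)$. With the refined pilot $B$, define
$$\hat Z=\sum_iw_i\Psi(B^{-1/2}S_iB^{-1/2}),\qquad\hat D_I(x_0)=B^{1/2}\exp\{\psi^{-1}(\hat Z)\}B^{1/2}.\tag{7}$$
Here $\psi^{-1}$ is the local inverse at zero. Appendix B.6 shows that it is defined on an operator norm ball whose radius is an absolute constant.

## 4. Risk Properties

The risk of an estimator at $x_0$ is
$$\mathcal R(\hat D)=\mathbb E\min[1,d\{\hat D(x_0),D(x_0)\}].$$
Condition (C1) specifies the grid and independence. Condition (C2) says that the normal coordinates of $D$ are $\beta$-Hölder in operator norm, with constant $L$. No bound on $\operatorname{cond}D(x)$ is assumed. The results hold at every $x_0\in[0,1]^p$, and infima are over all estimators, including randomized ones.

We first state the properties of the pilots.

**Proposition 1.** Fix $\rho,\kappa\in(0,1]$. Let $S_1,\dots,S_N$ be independent, with harmonic shapes within distance $\delta$ of a matrix $D_0$.

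(i) Suppose that $\kappa(S_i)\ge\kappa$ for all $i$ and $\delta\le c_1/\ell$. Take $\eta=c_2/\ell$. With probability at least $1-4m^2\exp(-c_3N/\ell^2)$, inequality (4) has a solution and every solution satisfies $d(B,D_0)\le\rho$. The positive constants depend only on $\rho$ and $\kappa$.

(ii) Suppose that the residuals are isotropic, $\delta\le c$ and $N\ge C$. Then the refined pilot satisfies $d(B,D_0)\le\rho$ with probability at least $1-e^{-cN}$. The positive constants depend only on $\rho$.

### 4.1. General noise

Condition (C3) requires only that $\kappa(S_i)\ge\kappa$ for all $i$.

**Theorem 2.** There are positive constants $c,C$, depending only on $\beta,L,p,\kappa$, such that the following results hold for all $m\ge2$ and $n\ge C\ell^{\,3+p/\min(\beta,1)}$.

(i) Under (C1), (C2) and (C3), the estimator $\hat D_G$ with $h=(\ell/n)^{1/(2\beta+p)}$ satisfies
$$\mathcal R(\hat D_G)\le C\Big\{\frac{\log(2m)}n\Big\}^{\beta/(2\beta+p)}.$$

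(ii) If $\kappa\le1/4$, then, with the supremum over all models satisfying these conditions,
$$\inf_{\hat D}\sup\mathcal R(\hat D)\ge c\Big\{\frac{\log(2m)}n\Big\}^{\beta/(2\beta+p)}.$$

Theorem 1 gives two classes to which (i) applies uniformly. The first consists of arbitrary residuals whose median condition number is bounded, followed by isotropic noise of any size. For this class the constant is free of $m$. The second consists of Riemannian log normal models with fixed $m$ and $K$, and with arbitrary scales that may differ across observations.

### 4.2. Isotropic noise

Condition (C4) requires that each residual $E_i$ be isotropic, with $\mathbb E\min\{1,\log\operatorname{cond}(E_i)\}^2\le\sigma^2$. When $\sigma=1$, this moment bound holds automatically.

**Theorem 3.** There are positive constants $c,C$, depending only on $\beta,L,p$, such that the following results hold for all $m\ge2$ and all grid sizes $n$.

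(i) Under (C1), (C2) and (C4), for $Cn^{-1/p}\le h\le1$,
$$\mathcal R(\hat D_I)\le C\{h^\beta+\sigma(nh^p)^{-1/2}\}.$$

(ii) If $n^{-\beta/p}\le\sigma\le1$, then, with the supremum over all models satisfying these conditions,
$$c\,(\sigma^2/n)^{\beta/(2\beta+p)}\le\inf_{\hat D}\sup\mathcal R(\hat D)\le C\,(\sigma^2/n)^{\beta/(2\beta+p)}.$$

Thus, under any isotropic noise, the whole shape can be estimated in operator norm at the rate for one scalar regression function with unit noise variance. The factor $\log m$ that is unavoidable in Theorem 2 disappears.

The local constant estimators under the trace and Log-Euclidean metrics do not have this property. Take $D\equiv I$, and let all responses equal $I$ except one, $S_j$, with weight $w_j>0$. Both estimators equal $S_j^{w_j}$, and their error $w_j\log\operatorname{cond}(S_j)$ is unbounded over isotropic laws.

## 5. Conclusion and Discussion

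We have determined minimax rates for regression of SPD shapes over two noise classes that need no moment conditions. The restriction to shape is essential. Multiplication by a random scalar is isotropic noise, so the log determinant poses an ordinary scalar regression problem whose difficulty grows with the noise level.

Several questions remain. We do not know whether the sample size condition in Theorem 2 can be reduced to $n\ge C\log m$. We also do not know whether the spread of an anisotropic Riemannian log normal law has a lower bound that is free of both its scale and $m$. Our tuning uses $\beta$, $L$ and either $\kappa$ or $\sigma$, and the constants have not been optimized. Data-driven bandwidths, dependent responses and numerical performance require separate study.

## Appendix A. Assumptions

Distances between covariates are in the maximum norm.

**(C1)** The points $x_i$ form the grid $\{1/n_1,2/n_1,\dots,1\}^p$, where $n=n_1^p$. The responses are independent SPD matrices, and $S_i$ has harmonic shape $D(x_i)$.

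**(C2)** The function $D$ takes SPD values of determinant one. For every $x_0\in[0,1]^p$ there is a polynomial $Q$ of degree less than $\beta$, with $Q(0)=0$ and with coefficients in $\mathrm{Sym}_0(m)$ of operator norm at most $L$, such that
$$\big\|\log\{G_0^{-1}D(x)G_0^{-T}\}-Q(x-x_0)\big\|\le L|x-x_0|^\beta\qquad(x\in[0,1]^p).$$
Here $G_0G_0^T=D(x_0)$. The choice of $G_0$ is immaterial.

**(C3)** For all $i$, $\kappa(S_i)\ge\kappa>0$.

**(C4)** Each residual $E_i$ is isotropic, and $\mathbb E\min\{1,\log\operatorname{cond}(E_i)\}^2\le\sigma^2$.

**Remark.** The matrix logarithm in (C2) is the function expanded by Yuan et al. (2012) under the trace metric. The condition implies $d\{D(x),D(x_0)\}\le C|x-x_0|^{\min(\beta,1)}$.

## Appendix B. Proofs

Constants $c,C$ may change from line to line. They never depend on $m$ or $n$.

### B.1. Preliminary facts

For a flag $F$, put $R_k=2P_k-I$. For symmetric $H$, define
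$$\mathcal L_F(H)=\frac v4\sum_k(H-R_kHR_k),\qquad\mathcal E_F(H)=\langle H,\mathcal L_F(H)\rangle=v\sum_k\|(I-P_k)HP_k\|_{\rm F}^2.$$
The map $\mathcal L_F$ is self-adjoint, $\mathcal L_F(I)=0$, and $0\le\mathcal E_F(H)\le3\|H\|_{\rm F}^2$. In any orthonormal basis,
$$\mathcal E_F(\operatorname{diag}a)=\sum_{j<l}W_{jl}(a_j-a_l)^2,\qquad W_{jl}=v\sum_k(P_k)_{jl}^2,\qquad\sum_lW_{jl}\le6.\tag{8}$$

**(F1) Uniform flags.** For a uniform flag, $(P_k)_{11}$ has the beta distribution with parameters $k/2$ and $(m-k)/2$. Since $\sum_l(P_k)_{1l}^2=(P_k)_{11}$,
$$\mathbb E(P_k)_{12}^2=\frac{k(m-k)}{m(m-1)(m+2)},\qquad\mathbb EW_{12}=\frac1m.$$
By (8), $\mathbb E\mathcal L_F$ is the identity on $\mathrm{Sym}_0(m)$. The same calculation for the single index $k=\lfloor m/2\rfloor$ gives, for $H\in\mathrm{Sym}_0(m)$,
$$\mathbb ER_kHR_k=a_mH,\qquad0\le a_m=1-\frac{4k(m-k)}{(m-1)(m+2)}\le\frac1m.$$
The orthogonal group acts irreducibly on $\mathrm{Sym}_0(m)$, which has dimension $(m-1)(m+2)/2$. Since $\|T(F)\|_{\rm F}^2=v^2m(m^2-1)/12$, we also have $\mathbb E\langle T(F),H\rangle^2=v\|H\|_{\rm F}^2$.

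Let the columns of $U_k$ be an orthonormal basis of $V_k$. If $\det A=1$, the random flag of $A$ has density
$$f_A(F)=\prod_{k=1}^{m-1}\det(U_k^TA^{-1}U_k)^{-1}\tag{9}$$
with respect to the uniform law. This is the Poisson kernel of $SL(m,\mathbb R)$ (Furstenberg, 1963). It also follows by integrating out the triangular factor in the QR decomposition of a matrix with independent $N(0,A)$ columns.

**(F2) Perturbation.** For invertible $G,G'$,
$$\|P_k(GF)-P_k(G'F)\|\le\|G-G'\|\,\|G^{-1}\|.$$
Indeed, every unit vector of $GV_k$ is within this distance of $G'V_k$, and the two spaces have equal dimension. If each $P_k$ moves by at most $\theta$, then $T$ moves by at most $6\theta$ and $\mathcal E_F(H)^{1/2}$ by at most $5\theta\|H\|_{\rm F}$. The same bounds hold when $T$ and $\mathcal E_F$ are averaged over several flags.

**(F3) Analyticity.** The formula
$$P_k(GF)=GU_k(U_k^TG^TGU_k)^{-1}U_k^TG^T$$
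is holomorphic in complex $G$ for $\|G-I\|<1/4$, where its norm is at most $4$. By Cauchy's estimates, the first two derivatives of $G\mapsto T(GF)$ are bounded in operator norm by absolute constants on $\|G-I\|\le1/8$. The derivative at $I$ in a symmetric direction $H/2$ is $\mathcal L_F(H)$.

**(F4) Concentration for rotations.** Let $O_i$ be independent and uniform on $SO(m)$. Let $Z_i=Z_i(O_i)$ be symmetric $r\times r$ matrices with $\|Z_i(O)-Z_i(O')\|\le s_i\|O-O'\|_{\rm F}$. For unit $u$ and real $\lambda$,
$$\mathbb E\exp\{\lambda u^T(Z_i-\mathbb EZ_i)u\}\le\exp(C\lambda^2s_i^2/m).\tag{10}$$
This is concentration of measure on $SO(m)$ (Meckes, 2019, Chapter 5); for $m=2$ it follows from Hoeffding's lemma. For any independent matrices satisfying (10), a $1/4$-net of the sphere with at most $9^r$ points gives
$$\Pr\Big[\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|>C\Big\{\frac{r+t}m\sum_is_i^2\Big\}^{1/2}\Big]\le e^{-t}.\tag{11}$$
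A uniform flag can be generated from a uniform element of $SO(m)$. So can an isotropic matrix, given its eigenvalues.

**(F5) Matrix Hoeffding inequality** (Tropp, 2012, Theorem 1.3). For independent centred symmetric $r\times r$ matrices with $\|Z_i\|\le b$,
$$\Pr\Big(\Big\|N^{-1}\sum_{i=1}^NZ_i\Big\|\ge t\Big)\le2r\exp\{-Nt^2/(8b^2)\}.$$

**Lemma 1.** Assume (C2), $\det B=1$ and $d\{B,D(x_0)\}\le1/10$. Put $Y_B(x)=\log\{B^{-1/2}D(x)B^{-1/2}\}$. For $|x-x_0|\le c$, each of $Y_B(x)$ and $\psi\{Y_B(x)\}$ is within $C|x-x_0|^\beta$ of a $\mathrm{Sym}_0(m)$-valued polynomial of degree less than $\beta$.

*Proof.* Let $g=\exp\{Y_B(x_0)/2\}$, take $G_0=B^{1/2}g$ in (C2), and denote the logarithm there by $Y(x)$. The two functions have the form $\Theta\{Y(x)\}$, with
$$\Theta(Y)=\log(ge^Yg)\qquad\text{or}\qquad\Theta(Y)=\mathbb E\,T(ge^{Y/2}F^0).$$
Both maps are holomorphic and bounded by an absolute constant on the complex ball $\|Y\|<1/10$. They are therefore Lipschitz on a smaller ball, and replacing $Y(x)$ by $Q(x-x_0)$ costs $C|x-x_0|^\beta$. The function $\Theta\{Q(z)\}$ is holomorphic and bounded on a polydisc of radius $c$. Cauchy's estimates bound its Taylor remainder by $C|z|^{\lceil\beta\rceil}$ on a smaller polydisc. ∎

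### B.2. Proof of Theorem 1

We first prove (ii). The random flag of an isotropic $E$ has a rotation-invariant law, so it is uniform. Hence the random flags of $GEG^T$ and $GG^T$ have the same law, which gives (3). The harmonic shape and the spread depend only on the law of the random flag. Conditioning on $S$ gives the second assertion.

For (i), let $F$ be the random flag of $S$. It has a density by (9). For $\det A=1$, put
$$\Lambda(A)=v\sum_k\mathbb E\log\det(U_k^TA^{-1}U_k).$$
Take $0\ne H\in\mathrm{Sym}_0(m)$ and $\det G=1$, and write $F_s=e^{sH/2}G^{-1}F$. The first two derivatives of $\Lambda(Ge^{-sH}G^T)$ are $\mathbb E\langle T(F_s),H\rangle$ and $\mathbb E\mathcal E_{F_s}(H)$. The second is positive because $F$ has a density. Thus $\Lambda$ is strictly geodesically convex, and its stationary points are the solutions of (1).

By the Cauchy–Binet formula, for almost every flag, $\operatorname{tr}\{P_k(F_s)H\}$ tends as $s\to\infty$ to the sum of the $k$ largest eigenvalues of $H$. This sum is positive. The derivative of $\Lambda$ is therefore eventually positive along each ray from $I$. By convexity and compactness of the set of directions, this happens beyond a common radius. Hence a unique minimizer exists.

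Equivariance holds because any square root of $D$ may be used in (1). For isotropic $E$, (3) gives $\mathbb E\Psi(E)=\Psi(I)=0$. The flag $F^\perp$ of orthogonal complements satisfies $T(F^\perp)=-T(F)$ and $(GF)^\perp=G^{-T}F^\perp$. Hence $\Psi(E^{-1})=-\Psi(E)$, which settles the symmetric case.

For (iii), averaging (2) over orthonormal pairs gives $\kappa\le1$ by (F1), with equality for a uniform flag. Suppose that a Gaussian covariance operator has spectrum in $[s^2,Ks^2]$. Its density is at least $K^{-m(m+1)/4}$ times the isotropic Gaussian density with variance $s^2$. This proves the last assertion.

For the general lower bound, condition on $E$ and put $G=E^{1/2}$. Fix an orthonormal pair $u,u'$ and set
$$H=uu'^T+u'u^T,\qquad X=G^{-1}HG,\qquad\bar X=(X+X^T)/2.$$
Then $\operatorname{tr}X=0$ and $\|\bar X\|_{\rm F}^2\ge\operatorname{tr}X^2=2$. Let $F$ be uniform, and write $P_k=P_k(F)$ and $P_k'=P_k(GF)$. We have
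$$(I-P_k)XP_k=(I-P_k)G^{-1}\,(I-P_k')HP_k'\,GP_k.$$
Since $P_k$ has the law of $I-P_{m-k}$, the sum $\sum_k\mathbb E\|(I-P_k)XP_k\|_{\rm F}^2$ is unchanged when $X$ is transposed. Convexity and (F1) now give
$$\mathbb E\mathcal E_{GF}(H)\ge\|\bar X\|_{\rm F}^2/\operatorname{cond}(E).$$

The left side is the derivative at zero of $\mathbb E\langle T(Ge^{sX/2}F),H\rangle$. By (9), the law of $e^{sX/2}F$ has score $\langle T(F),\bar X\rangle/v$ at zero. This score has variance $\|\bar X\|_{\rm F}^2/v$. The Cauchy–Schwarz inequality therefore yields
$$\mathbb E\langle T(GF),H\rangle^2\ge v\|\bar X\|_{\rm F}^2\operatorname{cond}(E)^{-2}\ge2v\operatorname{cond}(E)^{-2}.$$
On the other hand, $\langle T(GF),H\rangle^2\le24\,v\sum_k(u^TP_k'u')^2$. Use $vm\ge6$ and average over $E$. ∎

### B.3. A deterministic lemma

The logarithmic bound below has a counterpart for operator scaling in Kwok et al. (2021), and Franks and Moitra (2020) used a Cheeger-type condition for Tyler's estimator. We also need a bound on the sum of the absolute log eigenvalues.

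**Lemma 2.** Let $0<\gamma\le1$, $0<\epsilon\le\gamma^{1/2}/10$ and $\eta=\gamma^2\epsilon/1536$. Suppose that flags $F_1,\dots,F_N$ satisfy
$$N^{-1}\sum_i\mathcal E_{F_i}(\Pi)\ge\gamma\operatorname{rank}\Pi\tag{12}$$
for every orthogonal projection $\Pi$ of rank at most $m/2$. Suppose that both $I$ and $B$ satisfy (4). Let $y_1,\dots,y_m$ be the log eigenvalues of $B^{-1}$, centred at a median. Then
$$\sum_j|y_j|\le2\epsilon m,\qquad\max_j|y_j|\le\epsilon(1+2\log m).$$

*Proof.* Work in an eigenbasis of $B$. Let $U_{ik}$ be orthonormal bases for the subspaces of $F_i$. For $z\in\mathbb R^m$, define
$$f_0(z)=\frac vN\sum_{i,k}\Big\{\log\det(U_{ik}^Te^{\operatorname{diag}z}U_{ik})-\frac km\sum_jz_j\Big\},\qquad f(z)=f_0(z)-\nabla f_0(0)^Tz.$$
The gradient of $f_0$ is the diagonal of $N^{-1}\sum_iT(e^{\operatorname{diag}z/2}F_i)$. Hence $\|\nabla f(y)\|_\infty\le2\eta$. The Hessian is the quadratic form (8), with weights $W_{jl}(z)$ averaged over the flags $e^{\operatorname{diag}z/2}F_i$.

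It follows that $f$ is convex and nonnegative, and is unchanged when a constant is added to all coordinates. Its mixed second derivatives are nonpositive, so $f(z\wedge z')+f(z\vee z')\le f(z)+f(z')$. Taking $z'$ to be the constant vector $t$ gives
$$f(z)\ge f(z\wedge t)+f\{(z-t)_+\}.\tag{13}$$

Suppose that $\|z\|_\infty\le\epsilon$. By (12) and (F2),
$$\sum_{j\in\mathcal J,\,l\notin\mathcal J}W_{jl}(z)\ge\gamma|\mathcal J|/4\qquad(|\mathcal J|\le m/2).$$
Let $a\in[0,\epsilon]^m$ have at most $m/2$ nonzero entries. Integrating over the level sets of $(a_j^2)$, as in Cheeger's inequality, gives
$$\sum_{j<l}W_{jl}(z)|a_j^2-a_l^2|\ge\gamma\|a\|_2^2/4.$$
Also $\sum_{j<l}W_{jl}(z)(a_j+a_l)^2\le12\|a\|_2^2$. By the Cauchy–Schwarz inequality, the Hessian form in direction $a$ is at least $\gamma^2\|a\|_2^2/192$. Taylor's formula gives
$$f(\pm a)\ge\gamma^2\|a\|_2^2/384.\tag{14}$$

For $t\ge0$, put $z=(y-t)_+$, $\phi(t)=\|z\|_1$ and $\nu(t)=\#\{j:y_j>t\}\le m/2$. By (13) and convexity,
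$$f(z)\le f(y)-f(y\wedge t)\le\nabla f(y)^Tz\le2\eta\phi(t).$$
Next, cut $z$ into the layers $\epsilon\wedge(z-i\epsilon)_+$, $i=0,1,\dots$. Repeated use of (13), followed by (14), gives
$$f(z)\ge\frac{\gamma^2\epsilon^2}{384}\sum_j\lfloor z_j/\epsilon\rfloor\ge\frac{\gamma^2\epsilon}{384}\{\phi(t)-\epsilon\nu(t)\}.$$

Together these bounds show that $\phi(t)\le2\epsilon\nu(t)$. Since $\phi'=-\nu$ almost everywhere, $\phi(t)\le\epsilon m\,e^{-t/(2\epsilon)}$. Taking $t=0$ bounds the sum of the positive entries of $y$. Taking $t=2\epsilon\log m$ in $\max_jy_j\le t+\phi(t)$ bounds their maximum. The same argument applies to $-y$ and the function $f(-\,\cdot)$. ∎

### B.4. Proof of Proposition 1

The solution set of (4) and the update (5) are equivariant under congruence, so we may take $D_0=I$. Then $F_i=D_i^{1/2}F_i'$, where $D_i$ is the harmonic shape of $S_i$ and $F_i'$ is the random flag of its residual. By (F2), the projections of $F_i$ and $F_i'$ differ by at most $\delta$ when $\delta\le1$.

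*Part (i).* Take $\gamma=\kappa/5$ and $\epsilon=\min\{\gamma^{1/2}/10,\rho/6\}/\ell$, and define $\eta$ as in Lemma 2. By (1), $\mathbb ET(F_i')=0$. By (2) and (8), $\mathbb E\mathcal E_{F_i'}(H)\ge\kappa\|H\|_{\rm F}^2$ on $\mathrm{Sym}_0(m)$.

Apply (F5) to the matrices $T(F_i')$ and to the centred operators $\mathcal L_{F_i'}$ on $\mathrm{Sym}_0(m)$. With the stated probability,
$$\Big\|N^{-1}\sum_iT(F_i')\Big\|\le\frac\eta2,\qquad N^{-1}\sum_i\mathcal E_{F_i'}(H)\ge\frac\kappa2\|H\|_{\rm F}^2\quad\{H\in\mathrm{Sym}_0(m)\}.$$
The traceless part of a projection of rank $r\le m/2$ has squared Frobenius norm at least $r/2$. If $c_1$ is small enough, (F2) shows that the $F_i$ satisfy (12) and that $I$ solves (4). Lemma 2 gives $d(B,I)\le2\epsilon(1+2\log m)\le\rho$.

*Part (ii).* The $F_i'$ are now uniform. We show that the candidate of one group is within $\rho/3$ of $I$ with probability at least $0.9$.

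*Step 1: the first estimate.* Fix a projection $\Pi$ of rank $r\le m/2$. The mean of $\mathcal E_{F_i'}(\Pi)$ is $r(m-r)/m\ge r/2$. Regard the flag as a function of a rotation $O$. Each $P_k$ is $2$-Lipschitz in Frobenius norm, so $\mathcal E_{F_i'}(\Pi)^{1/2}$ is $C$-Lipschitz. It is also at most $(3r)^{1/2}$, and hence its square is $Cr^{1/2}$-Lipschitz. The scalar case of (10) gives
$$\Pr\Big\{N_1^{-1}\sum_i\mathcal E_{F_i'}(\Pi)<r/3\Big\}\le e^{-cN_1mr}.$$

A volume argument for $m\times r$ orthonormal frames shows that the projections of rank $r$ have a $1/100$-net in operator norm with at most $e^{Cmr}$ elements. Moving to the nearest net point changes the square root of the average by at most $(6r)^{1/2}/100$. For large $N_1$, a union bound therefore gives (12) for the $F_i'$, with $\gamma=1/4$, with probability at least $0.99$. For small $\delta$, (12) then holds for the $F_i$ with $\gamma=1/5$.

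Fix any sufficiently small $\epsilon$ and the corresponding $\eta$. By (11) and (F2), $I$ solves (4) with probability at least $0.99$ if $N_1$ is large and $\delta$ is small, depending only on $\epsilon$. By Lemma 2, with probability at least $0.98$, a multiple $A$ of $B_1^{-1}$ has log eigenvalues satisfying
$$\sum_j|y_j|\le2\epsilon m.\tag{15}$$

*Step 2: an identity for the update.* Condition on $B_1$, assume (15), and put $K=(A-I)(A+I)^{-1}$. Then $\|K\|<1$, and the absolute eigenvalues of $K$ sum to at most $\epsilon m$.

If $R$ is the reflection in a subspace $V$, then the reflection in $A^{1/2}V$ is the matrix Möbius transform
$$K+(I-K^2)^{1/2}(R+K)^{-1}(I-K^2)^{1/2}.$$
To verify this, use $A^{1/2}=(I+K)^{1/2}(I-K)^{-1/2}$. The displayed matrix fixes $A^{1/2}u$ for $u\in V$ and negates $A^{-1/2}u$ for $u\perp V$.

Let $R^{(i)}=2P_{\lfloor m/2\rfloor}(F_i)-I$ for the other $N_2$ flags, and put $M=N_2^{-1}\sum_i(R^{(i)}+K)^{-1}$. Then
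$$2(I-\bar P)=(I-K)^{1/2}\{I-(I+K)^{1/2}M(I+K)^{1/2}\}(I-K)^{1/2}.$$
We have $\bar P(I-\bar P)^{-1}=(I-\bar P)^{-1}-I$ and $A=2(I-K)^{-1}-I$. If $\|M\|<1/2$, expanding the inverse in a geometric series gives
$$B_2\propto A^{-1/2}\bar P(I-\bar P)^{-1}A^{-1/2}=I+2M\{I-(I+K)M\}^{-1}.\tag{16}$$

*Step 3: the size of $M$.* Put $\tau=\rho/120$. We claim that, with probability at least $0.95$,
$$\Big\|N_2^{-1}\sum_iR^{(i)}\Big\|\le\tau,\qquad\Big\|N_2^{-1}\sum_iR^{(i)}KR^{(i)}\Big\|\le\tau,\qquad\max_i\|KR^{(i)}K\|\le\tau.\tag{17}$$
Replacing $F_i$ by $F_i'$ changes each quantity by at most $4\delta$, so consider uniform flags. By (F1), $\|\mathbb ER^{(i)}\|\le1/m$ and $\|\mathbb ER^{(i)}KR^{(i)}\|\le2/m+\epsilon$. By (11), each of the two averages is within $CN_2^{-1/2}$ of its mean with probability at least $0.99$.

Let $\Pi$ project onto the eigenspaces of $K$ whose eigenvalues exceed $\epsilon^{1/2}$ in absolute value. Its rank is at most $\epsilon^{1/2}m$, and
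$$\|KR^{(i)}K\|\le\|\Pi R^{(i)}\Pi\|+2\epsilon^{1/2}.$$
Apply (11) to each compression separately. With probability at least $0.99$,
$$\max_i\|\Pi R^{(i)}\Pi\|\le m^{-1}+C\{\epsilon^{1/2}+m^{-1}\log(100N_2)\}^{1/2}.$$
Choose $N_2$ large, then $m_0$ large, and then $\epsilon_0$ small, all depending only on $\rho$. This proves (17) for $m\ge m_0$, $\epsilon\le\epsilon_0$ and $\delta\le\tau/8$.

For any reflection $R$,
$$(R+K)^{-1}=(I-RKRK)^{-1}(R-RKR).$$
Under (17), each $(R^{(i)}+K)^{-1}$ is thus within $3\tau$ of $R^{(i)}-R^{(i)}KR^{(i)}$. Hence $\|M\|\le5\tau$, and (16) gives $d(B_2,I)\le-\log(1-20\tau)\le\rho/3$.

*Step 4: conclusion.* Take $\epsilon=\min\{\epsilon_0,1/25,\rho/(6m_0)\}$, and only then choose $N_1$ and $\delta$ as in Step 1, with $\delta\le\tau/8$. If $m<m_0$, (15) already gives $d(B_1,I)\le\rho/3$. Each group therefore succeeds with probability at least $0.9$. By Hoeffding's inequality, more than half succeed with probability at least $1-e^{-cN}$. On that event the selection rule is well defined. The selected candidate is within $2\rho/3$ of a successful one, and hence within $\rho$ of $I$. ∎

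### B.5. Proof of Theorem 2(i)

**Lemma 3.** Let $F$ be the random flag of a residual with spread at least $\kappa$, and put $\mathcal M=\mathrm{Id}-\mathbb E\mathcal L_F/4$. Then $\|\mathcal M(H)\|\le(1-\kappa/8)\|H\|$ for $H\in\mathrm{Sym}_0(m)$.

*Proof.* With $a=v(m-1)/16\le3/8$,
$$\mathcal M(H)=(1-a)H+\frac v{16}\sum_k\mathbb ER_kHR_k.$$
For unit vectors $u,z$, write $z=su+s'u'$ with $u'$ a unit vector orthogonal to $u$. Since $(x+y)^2\ge y^2/2-x^2$,
$$(u^TR_kz)^2\ge2s'^2(u^TP_ku')^2-s^2.$$
By (2),
$$u^T\mathcal M(zz^T)u\ge(1-2a)s^2+\frac{\kappa s'^2}{8m}\ge\frac\kappa{8m}.$$
The map $H\mapsto\mathcal M(H)-\kappa\operatorname{tr}(H)I/(8m)$ therefore preserves positive semidefiniteness. It sends $I$ to $(1-\kappa/8)I$. Apply it to $\|H\|I\pm H$. ∎

We now prove the theorem. Let $\alpha$ be a sufficiently small multiple of $\kappa$, depending on $\beta,L,p$. Put $\rho=\alpha/2$ and $J=\lceil16\beta\kappa^{-1}\log(1/h)\rceil$. By increasing the constant in the sample size condition, we may assume that $h$ is as small as needed.

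*The pilot.* Use the first-half points within distance $c\,\ell^{-1/\min(\beta,1)}$ of $x_0$. Write $q=2+p/\min(\beta,1)$. Proposition 1(i) gives $d\{B,D(x_0)\}\le\rho$ except with probability $4m^2\exp(-cn\ell^{-q})$. Since $n\ge C\ell^{q+1}$, this probability is at most $\exp\{-cn^{1/(q+1)}\}\le Ch^\beta$. Condition on a successful pilot.

*One pass.* Put $Y_i=Y_B(x_i)$, and let $Y^*$ be the polynomial of Lemma 1 for $Y_B$. On the cube of side $h$,
$$\|Y_i\|\le\alpha,\qquad\|Y^*(x)\|\le\alpha,\qquad\|Y_i-Y^*(x_i)\|\le Ch^\beta.$$
For the current polynomial, write $\Delta=\hat Y-Y^*$ and $e=\max_j\|\Delta(x^{(j)})\|$. Initially $e\le\alpha$. Suppose that this bound holds at the start of a pass. Lagrange interpolation shows that, for $x_i$ in cell $j$,
$$\|\hat Y(x_i)\|\le C\alpha,\qquad\|\hat Y(x_i)-Y_i-\Delta(x^{(j)})\|\le C(\alpha e+h^\beta).$$

Let $F_i'$ be the random flag of $e^{-Y_i/2}B^{-1/2}S_iB^{-1/2}e^{-Y_i/2}$. This matrix is a fixed orthogonal conjugate of the residual. Hence $\mathbb ET(F_i')=0$ and Lemma 3 applies. Given the earlier passes, the $i$th summand in (6) has mean $\mathbb ET(e^{-Y/2}e^{Y_i/2}F_i')$, where $Y=\hat Y(x_i)$. In operator norm,
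$$e^{-Y/2}e^{Y_i/2}=I-(Y-Y_i)/2+O(\alpha\|Y-Y_i\|).$$
By (F3), that mean equals
$$-\mathbb E\mathcal L_{F_i'}\{\Delta(x^{(j)})\}+O(\alpha e+h^\beta).$$
The constants in these bounds do not depend on $\alpha$ or $\kappa$.

Let $\zeta_s$ be the largest norm, over the cells, of the batch average minus its conditional mean. Lemma 3 and the choice of $\alpha$ give
$$e_{\rm new}\le(1-\kappa/16)\,e+Ch^\beta+\zeta_s.\tag{18}$$

*All passes.* We have $N_c\ge cnh^p=c\,\ell h^{-2\beta}$, so every batch is nonempty. Since $\|\Psi\|\le3$, (F5) gives
$$\mathbb E\zeta_s^2\le Cs^2\ell/N_c\le Cs^2h^{2\beta},$$
whatever the current polynomial. The probability that some $\zeta_s$ exceeds $\kappa\alpha/32$ is thus at most $CJ^3h^{2\beta}\le Ch^\beta$.

Outside this event, (18) keeps $e\le\alpha$ in every pass, and the final error satisfies
$$e\le(1-\kappa/16)^J\alpha+\sum_{s=1}^J(1-\kappa/16)^{s-1}(Ch^\beta+\zeta_s).$$
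The right side has expectation at most $Ch^\beta$. Finally, $Y^*(x_0)=Y_B(x_0)$, so $d\{\hat D_G(x_0),D(x_0)\}\le C\|\Delta(x_0)\|\le Ce$. The exceptional events contribute at most $Ch^\beta$ to the truncated risk. ∎

### B.6. Proof of the upper bounds in Theorem 3

By (F1) and (F3), $\psi(0)=0$ and $\psi'(0)$ is the identity on $\mathrm{Sym}_0(m)$. There is therefore an absolute constant $b>0$ such that $Y-\psi(Y)$ is $1/2$-Lipschitz on $\|Y\|\le b$. If $\|Z\|\le b/2$, the map $Y\mapsto Z+Y-\psi(Y)$ is a contraction of this ball. Its fixed point defines $\psi^{-1}(Z)$, and $\psi^{-1}$ is $2$-Lipschitz.

We may assume that $h$ is small, since otherwise the bound in (i) is trivial. Take $\rho=\min(b/6,1/20)$, and compute the refined pilot from the first-half points in a small fixed neighbourhood of $x_0$. By Proposition 1(ii), it fails with probability at most $e^{-cn}\le Ch^\beta$. Condition on a successful pilot.

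Put $Z_0=\psi\{Y_B(x_0)\}$, so that $\|Z_0\|\le b/4$. Considering separately the cases $\|\hat Z-Z_0\|\le b/4$ and $\|\hat Z-Z_0\|>b/4$, we find
$$\min[1,d\{\hat D_I(x_0),D(x_0)\}]\le C\|\hat Z-Z_0\|.\tag{19}$$

Condition also on the eigenvalues of the residuals. The matrix $B^{-1/2}S_iB^{-1/2}$ then has the law of $g_iO_i\Lambda_iO_i^Tg_i$. Here $g_i=\exp\{Y_B(x_i)/2\}$, the $\Lambda_i$ are fixed diagonal matrices, and the $O_i$ are independent uniform rotations. Let $Z_i=\Psi(B^{-1/2}S_iB^{-1/2})$. By (3), $\mathbb EZ_i=\psi\{Y_B(x_i)\}$. Lemma 1 and polynomial reproduction give
$$\|\mathbb E\hat Z-Z_0\|\le Ch^\beta.$$

Put $\sigma_i=\min(1,\log\operatorname{cond}\Lambda_i)$. We claim that $Z_i$ satisfies (10) with $s_i=C\sigma_i$.

Suppose first that $\sigma_i\le1/20$. Rescale $\Lambda_i$ so that its eigenvalues lie in $[1,e^{\sigma_i}]$. The matrix $g_iO\Lambda_i^{1/2}O^T$ is within $1/8$ of $I$ and is $C\sigma_i$-Lipschitz in $O$. The claim follows from (F3) and (F4).

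Suppose next that $\sigma_i>1/20$. Let $F$ be the random flag of $B^{-1/2}S_iB^{-1/2}$, so that $Z_i=\mathbb E\{T(F)\mid S_i\}$. By the proof of (3), $F$ has the law of $g_iF^0$. By (F2), $T(g_iF^0)$ is a $C$-Lipschitz function of the rotation that generates $F^0$. Thus $T(F)$ satisfies (10) with $s_i=C$. Jensen's inequality transfers this bound to $Z_i$, which proves the claim.

Integrating (11) with $r=m$ gives
$$\mathbb E\|\hat Z-\mathbb E\hat Z\|\le C\Big(\sum_iw_i^2\sigma_i^2\Big)^{1/2}.$$
After averaging over the eigenvalues, this is at most $C\sigma(nh^p)^{-1/2}$. Together with (19), it proves (i). The upper bound in (ii) follows with $h=C(\sigma^2/n)^{1/(2\beta+p)}$, and is trivial if this value exceeds one. ∎

### B.7. Proof of the lower bounds

Fix a smooth function $\chi$ supported in $[-1,1]^p$, with $0\le\chi\le\chi(0)=1$. For $h\le1$, put
$$a=c_0h^\beta,\qquad g(x)=a\,\chi\{(x-x_0)/h\}.$$
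If $c_0$ is small enough, $D(x)=\exp\{g(x)H\}$ satisfies (C2) for every $H\in\mathrm{Sym}_0(m)$ with $\|H\|\le2$. If $nh^p\ge1$, then
$$\sum_ig(x_i)^2\le3^pc_0^2\,nh^{2\beta+p}.\tag{20}$$
Both bandwidths used below satisfy $h\le1$ and $nh^p\ge1$.

*Theorem 2(ii).* Take $h=(\ell/n)^{1/(2\beta+p)}$. For $\theta\in\{-1,1\}^{m-1}\times\{0\}$, let
$$S_i=\exp[\operatorname{diag}\{g(x_i)\theta+\xi_i\}],$$
where all coordinates of the $\xi_i$ are independent with density $6\cos^2(3\pi t)$ on $[-1/6,1/6]$. By Theorem 1, the harmonic shape is proportional to $\exp\{g(x_i)\operatorname{diag}\theta\}$, and the spread is at least $e^{-2/3}/2>1/4$. Distinct values of $\theta$ give shapes at distance at least $2a$ at $x_0$.

The square root of the noise density is Lipschitz and compactly supported. Its shifts by $\pm g(x_i)$ therefore have Hellinger affinity at least $\exp\{-Cg(x_i)^2\}$. By (20), for small $c_0$, the two joint laws of the $j$th diagonal entries under $\theta_j=\pm1$ have squared affinity at least $1/(2m)$. By Le Cam's inequality, the Bayes error for this sign is at least $1/(8m)$.

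Under the uniform prior, the coordinates form independent experiments. The probability of recovering all signs is thus at most $\{1-1/(8m)\}^{m-1}\le e^{-1/16}$. An estimate with error less than $a$ determines all signs. The minimax risk is therefore at least $(1-e^{-1/16})a$.

*Theorem 3(ii).* Take $h=(\sigma^2/n)^{1/(2\beta+p)}$. Let $S_i$ be Wishart with scale $D(x_i)$ and $\nu=\lceil C_1m/\sigma^2\rceil$ degrees of freedom. The singular values of an $m\times\nu$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence (C4) holds for a large absolute constant $C_1$.

Choose a set $\mathcal U$ of at least $\max(2,e^{cm})$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Consider $D\equiv I$ and the functions
$$D_u(x)=\exp\{g(x)(uu^T-I/m)\},\qquad u\in\mathcal U.$$
We have $d\{D_u(x_0),I\}=a$. For distinct $u,u'$, comparing the quadratic forms at these two vectors gives
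$$d\{D_u(x_0),D_{u'}(x_0)\}\ge2\log\frac{e^a}{1+(e^a-1)/4}\ge a.$$

By (20), the Kullback–Leibler divergence of the model $D_u$ from the model $D\equiv I$ is
$$\frac\nu2\sum_i\{\operatorname{tr}D_u(x_i)-m\}\le\frac\nu2\sum_ig(x_i)^2\le Cc_0^2m.$$
For small $c_0$, this is at most $(\log|\mathcal U|)/10$. Fano's method (Tsybakov, 2009, Theorem 2.5) shows that every estimator has error at least $a/2$, with probability bounded below by an absolute constant, under one of these models. This gives the stated lower bound. ∎
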